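# Recovering the Spectral Density of a Long-Memory Process from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier series of the spectral density of a long-memory process can diverge almost everywhere. We ask whether the density can still be recovered from one trajectory, almost surely and at almost every frequency, with no assumption on the memory. We find the exact answer for linear processes with i.i.d. centered innovations $\varepsilon_t$ of finite variance, and for the usual non-negative lag-window estimators with bandwidth of order $n^\beta$, $0<\beta<1$. Recovery holds for every square-summable filter if and only if
$$\mathbb P(|\varepsilon_0|>x)=O\big(1/(x^2\log x)\big).$$
If this condition fails, every log-summable spectral density is that of a causal linear process with these innovations on which the estimator diverges unboundedly. Moreover, every estimator that is consistent in measure for finitely dependent processes diverges unboundedly on some linear process of finite variance, and on some bounded white noise.

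## 1 Introduction

Since the work of Bartlett and Parzen [Par57], spectral densities have been estimated by inserting weighted empirical autocovariances into their Fourier series. The classical theory of these estimators relies on short memory. For instance, Liu and Wu [LW10] prove consistency under a dependence condition which, for a linear process, amounts to absolute summability of the filter. Damerdji [Dam91] obtains almost sure convergence at frequency zero from a strong invariance principle. Under long memory, one usually assumes that the density has a power singularity and is regular elsewhere, as in the study of weighted periodogram sums by Giraitis and Koul [GK13].

Vidril [Vid26] recently drew attention to what happens without such regularity. He constructed a purely nondeterministic Gaussian sequence, the Hardy–Rogosinski process, whose spectral density has an almost everywhere divergent Fourier series. The relevance of Kolmogorov's example [Kol23] to autocovariances had also been noted in [PW10, Remark 4.1]. When the true autocovariances are known, Fejér summation removes the difficulty. An observer, however, has only one trajectory. Do the Fejér means built from the *empirical* autocovariances converge almost everywhere, whatever the memory?

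The closest results concern the raw periodogram. Peligrad and Wu [PW10] found its limit law at almost every frequency for all regular ergodic sequences of finite variance, including all square-summable filters of i.i.d. innovations. Cuny, Merlevède and Peligrad [CMP13] identified the spectral density almost surely through a law of the iterated logarithm, but they require a logarithmic rate of decay of the dependence. We are not aware of an earlier criterion for almost sure pointwise convergence of lag-window estimators that covers all square-summable filters.

In this article, we give a necessary and sufficient condition for non-negative windows with power bandwidth. It involves only the tail of the innovations. Gaussian innovations satisfy it, so the density of the Hardy–Rogosinski process is recovered. Finite variance alone is not enough, even when the autocovariances are those of a fractional noise or a white noise. We also show that no estimator which is consistent for finitely dependent processes can handle all linear processes of finite variance.

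The counterexamples borrow two ideas. The geometry of Lemma 4.2 is a time–frequency version of the Bohr–Saks example in the differentiation of integrals by rectangles [Sak35, Sto88]. Misleading an arbitrary estimator in successive stages is a method used for prediction by Ryabko [Rya88] and for marginal densities by Adams and Nobel [AN98].

Section 2 states the results. Section 3 proves convergence, Section 4 constructs the divergent processes, and Section 5 discusses the scope of the theorems. Four technical lemmas are proved in Appendix A.

## 2 The Empirical Fourier Series

Let $\mu$ be normalized Lebesgue measure on the circle $\mathbb T$. Convolutions and $L^p$ norms on $\mathbb T$ refer to $\mu$, and $|\theta|$ is the distance from $\theta$ to $0$. For a sequence $x$, put $\hat x(\lambda)=\sum_tx_te^{-it\lambda}$, write $x_I$ for its restriction to a set $I$, and write $x^{(J)}=(x_{J+t})_t$ for its shifts. The letters $c,C$ denote positive constants that may change from line to line.

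Let $(\varepsilon_t)_{t\in\mathbb Z}$ be real, i.i.d. and centered, with variance one. A real filter $a\in\ell^2(\mathbb Z)$ defines the *linear process* $X=a*\varepsilon$ and its spectral density:
$$X_t=\sum_ja_j\varepsilon_{t-j},\qquad f=\frac{|\hat a|^2}{2\pi}.$$
The process is *causal* if $a_j=0$ for $j<0$. Note that $X=\sum_J\varepsilon_{-J}\,a^{(J)}$.

Given even windows $K_n$, the lag-window estimator is
$$f_n(x,\lambda)=\frac1{2\pi n}\big(K_n*|\hat x_{[1,n]}|^2\big)(\lambda).$$
This is the Fourier series of the empirical autocovariances, weighted by the Fourier coefficients of $K_n$ and divided by $2\pi$.

**Condition 1.** *We have $K_n\ge0$ and $\int K_n\,d\mu=1$. For some $\beta\in(0,1)$,*
$$K_n(\theta)\le\frac{Cn^\beta}{(1+n^\beta|\theta|)^2}\ \text{ for all }\theta,\qquad K_n(\theta)\ge cn^\beta\ \text{ for }|\theta|\le cn^{-\beta}.$$

The Bartlett (Fejér), Parzen and Daniell windows with bandwidth of order $n^\beta$ satisfy Condition 1. Since $K_n\geq0$, the map $x\mapsto f_n(x,\lambda)^{1/2}$ is a seminorm.

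**Condition 2.** *As $x\to\infty$, $\ \mathbb P(|\varepsilon_0|>x)=O\big(1/(x^2\log x)\big)$.*

**Definition 2.1.** *An estimator is a sequence of real Borel functions $T_n(x_1,\dots,x_n;\lambda)$. It* recovers *the spectral density $f$ of $X$ if, almost surely, $T_n(X;\lambda)\to f(\lambda)$ for almost every $\lambda$. It* diverges unboundedly *on $X$ if, almost surely, $\limsup_nT_n(X;\lambda)=+\infty$ for almost every $\lambda$.*

By Fubini's theorem, the order of the two qualifiers is immaterial. Our main result is the following.

**Theorem 2.2.** *Assume Condition 1.*

*(i) If Condition 2 holds, then $(f_n)$ recovers the spectral density of $a*\varepsilon$ for every real $a\in\ell^2(\mathbb Z)$.*

*(ii) Suppose that Condition 2 fails. Let $f\geq0$ be even, with $f$ and $\log f$ integrable. Then there is a causal linear process with innovations $(\varepsilon_t)$ and spectral density $f$ on which $(f_n)$ diverges unboundedly.*

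**Remark.** Condition 2 is strictly weaker than $\mathbb E[\varepsilon_0^2\log^+|\varepsilon_0|]<\infty$. Every centered stationary Gaussian sequence with a spectral density has the law of a linear process, so part (i) covers all of them.

Call a sequence a *block factor* if it has the form $\varphi(\xi_{t-d},\dots,\xi_{t+d})$ with $(\xi_t)$ i.i.d. Let $\mathcal F$ be the class of real centered block factors with moments of all orders. These processes are finitely dependent, and their spectral densities are trigonometric polynomials.

**Theorem 2.3.** *Let $(T_n)$ be any estimator that converges to the spectral density in $\mathbb P\otimes\mu$-measure for every process in $\mathcal F$. Then $(T_n)$ diverges unboundedly*

*(i) on some bounded white noise of the form $X_t=\varphi(\xi_t,\xi_{t-1},\dots)$ with $(\xi_t)$ i.i.d., and*

*(ii) on some causal linear process with i.i.d. centered innovations of finite variance, whose autocovariances are not absolutely summable.*

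Here a white noise is a centered, uncorrelated, strictly stationary sequence. In particular, no estimator recovers the spectral density of every centered square-integrable causal function of an i.i.d. sequence.

## 3 Convergence under the Tail Condition

We group the sample sizes into dyadic blocks and dominate the windows by Poisson kernels.

**Notation 3.1.** For $k\ge1$, put $N=2^k$, $m=N^\beta$, $r=e^{-1/m}$ and
$$P_k(\theta)=\frac{1-r^2}{|e^{i\theta}-r|^2}\asymp\frac m{(1+m|\theta|)^2}.$$
For a frequency $\lambda$, put
$$Y_n(x)=\sum_{t=1}^nr^{n-t}x_te^{-it\lambda},\qquad Q_{k,n}(x)=\big(P_k*|\hat x_{[1,n]}|^2\big)(\lambda),\qquad \|x\|_{(k)}^2=\frac1N\max_{n\le N}Q_{k,n}(x).$$
Let $\langle\cdot,\cdot\rangle_k$ be the Hermitian form associated with $Q_{k,N}/N$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, so that $P_k*g\le C\mathcal Mg$ for $g\geq0$.

Comparing coefficients gives
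$$Q_{k,n}(x)=\sum_{t,u=1}^nr^{|t-u|}x_t\bar x_ue^{-i(t-u)\lambda}=(1-r^2)\sum_{t=1}^{n-1}|Y_t(x)|^2+|Y_n(x)|^2.\tag{3.1}$$
Together with Condition 1, this yields, for $N/2<n\le N$,
$$c\,f_n(x,\lambda)\le\|x\|_{(k)}^2\le\langle x,x\rangle_k+\frac1N\max_{t\le N}|Y_t(x)|^2.\tag{3.2}$$

For $\chi_\theta=(e^{it\theta})_t$ and $z=e^{i(\theta-\lambda)}$, we have
$$Y_n(\chi_\theta)=\frac{z(z^n-r^n)}{z-r},\qquad a^{(J)}=\int\hat a(\theta)e^{iJ\theta}\chi_\theta\,d\mu(\theta).\tag{3.3}$$
Thus $|Y_n(\chi_\theta)|^2\le CmP_k(\theta-\lambda)$. Parseval's identity and (3.1) then give, for $n\le N$,
$$\sum_J|Y_n(a^{(J)})|^2\le Cm\,\mathcal M(|\hat a|^2)(\lambda),\qquad\sum_JQ_{k,n}(a^{(J)})\le CN\,\mathcal M(|\hat a|^2)(\lambda).\tag{3.4}$$

We need two summability statements, proved in Appendices A.1 and A.2. The first controls individual large innovations and is the core of the argument. The second controls interactions between distinct innovations. Put $\Phi(z)=\min(z^{3/4},z^2)$.

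**Lemma 3.2.** *Let $a\in\ell^2(\mathbb Z)$ be real, and let $\xi$ be square-integrable and satisfy the bound of Condition 2. For almost every $\lambda$,*
$$\sum_{k\geq1}\sum_{J\in\mathbb Z}\mathbb E\,\Phi\big(\xi^2\|a^{(J)}\|_{(k)}^2\big)<\infty.$$

**Lemma 3.3.** *Let $a\in\ell^2(\mathbb Z)$ and $H_k=\sum_{J,J'}|\langle a^{(J)},a^{(J')}\rangle_k|^2$. Then $\sum_kH_k<\infty$ for almost every $\lambda$.*

**Proposition 3.4.** *Let $(\xi_t)$ be i.i.d. and centered, have variance $\sigma^2<\infty$, and satisfy the bound of Condition 2. For every real $a\in\ell^2(\mathbb Z)$ and almost every $\lambda$, almost surely,*
$$\limsup_nf_n(a*\xi,\lambda)\le C\sigma^2\mathcal M(|\hat a|^2)(\lambda),$$
*where $C$ depends only on the constants in Condition 1.*

*Proof.* Fix $\lambda$ at which both lemmas hold and $\mathcal M(|\hat a|^2)$ is finite. Fix $\eta\in(0,1)$ and put $u_{k,J}=\|a^{(J)}\|_{(k)}$. Let $\zeta_{k,J}$ be the variable $\xi_{-J}\mathbf 1\{|\xi_{-J}|u_{k,J}\le\eta\}$ minus its mean, and let $Z^k=\sum_J\zeta_{k,J}a^{(J)}$. Since $\Phi(y^2)=\min(y^{3/2},y^4)$ for $y\geq0$, Lemma 3.2 implies
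$$\sum_{k,J}\mathbb E|\xi_{-J}-\zeta_{k,J}|\,u_{k,J}<\infty,\qquad\sum_{k,J}\mathbb E[\zeta_{k,J}^4]\,u_{k,J}^4<\infty.$$
The first bound shows that $\|a*\xi-Z^k\|_{(k)}\to0$ almost surely. It remains to estimate the two terms on the right of (3.2) for $Z^k$.

By (3.4), the mean of $\langle Z^k,Z^k\rangle_k$ is at most $C\sigma^2\mathcal M(|\hat a|^2)(\lambda)$. Separating diagonal and off-diagonal terms gives
$$\operatorname{Var}\langle Z^k,Z^k\rangle_k\le2\sigma^4H_k+\sum_J\mathbb E[\zeta_{k,J}^4]\,u_{k,J}^4.$$
These variances are summable, so the difference between $\langle Z^k,Z^k\rangle_k$ and its mean tends to zero almost surely.

For $n\le N$, the variable $N^{-1/2}Y_n(Z^k)$ is a sum of independent centered terms. By (3.1), each has modulus at most $2\eta$. By (3.4), their total variance is $O(N^{\beta-1})$. Bennett's inequality [Ben62] implies that a sum $\Sigma$ of independent centered real variables bounded by $b$, with total variance at most $V$, satisfies
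$$\mathbb P(|\Sigma|\ge y)\le2\big(eV/(by)\big)^{y/b}.$$
Apply it to real and imaginary parts, with $b=2\eta$ and $y=4\eta/(1-\beta)$. The bound is $O(N^{-2})$, uniformly in $n\le N$. A union bound and the Borel–Cantelli lemma give
$$\limsup_k\frac1N\max_{n\le N}|Y_n(Z^k)|^2\le\frac{32\eta^2}{(1-\beta)^2}\quad\text{almost surely.}$$
Let $\eta\to0$ along a sequence. ∎

*Proof of Theorem 2.2(i).* Suppose first that the filter is finitely supported and the innovations are bounded. Then $\mathbb Ef_n(X,\lambda)\to f(\lambda)$. Moreover, $f_n(X,\lambda)$ is a non-negative quadratic form in the innovations, whose matrix $B_n$ has trace $O(1)$ and operator norm $O(n^{\beta-1})$. Hence $\|B_n\|_{\rm HS}^2=O(n^{\beta-1})$. The Hanson–Wright inequality [RV13] gives
$$\mathbb P(|f_n-\mathbb Ef_n|>y)\le2\exp\Big(-c\min\Big(\frac{y^2}{\|B_n\|_{\rm HS}^2},\frac y{\|B_n\|_{\rm op}}\Big)\Big).$$
This is summable in $n$, so $f_n(X,\lambda)\to f(\lambda)$ almost surely.

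In general, let $a^j=a_{[-j,j]}$, let $\varepsilon^j_t$ be $\varepsilon_t\mathbf 1\{|\varepsilon_t|\le j\}$ minus its mean, and let $f^j$ be the spectral density of $a^j*\varepsilon^j$. Write
$$X=a^j*\varepsilon^j+a^j*(\varepsilon-\varepsilon^j)+(a-a^j)*\varepsilon.$$
Proposition 3.4 applies to the last two terms. Thus, almost surely and almost everywhere,
$$\limsup_n\big|\sqrt{f_n}-\sqrt f\big|\le\big|\sqrt{f^j}-\sqrt f\big|+C\|\varepsilon_0-\varepsilon_0^j\|_2\sqrt{\mathcal M(|\hat a^j|^2)}+C\sqrt{\mathcal M(|\hat a-\hat a^j|^2)}.$$
The right side is deterministic. Since $\mathcal M$ has weak type $(1,1)$, it tends to zero in measure as $j\to\infty$, hence almost everywhere along a subsequence. ∎

## 4 Construction of the Divergent Processes

### 4.1 Prescribed innovations and spectral density

Put
$$S(x,\lambda)=\sup_nf_n(x,\lambda)^{1/2},\qquad\mathcal N_M(a,\lambda)=\sum_J\mathbb P\big(|\varepsilon_0|\,S(a^{(J)},\lambda)>M\big).$$
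The second quantity is the expected number of innovations that would, on their own, push the estimator above $M^2$. It is invariant under shifts of $a$. By Cauchy–Schwarz, $S(x,\lambda)\le\|x\|_2$.

**Lemma 4.1.** *If $\mathcal N_M(a,\lambda)=\infty$ for every $M$, then $\limsup_nf_n(a*\varepsilon,\lambda)=\infty$ almost surely.*

*Proof.* Each $S_J=S(a^{(J)},\lambda)$ is finite, so $\{S(a*\varepsilon,\lambda)<\infty\}$ is a tail event. Suppose it has probability one, and let $\tilde\varepsilon$ be an independent copy of $\varepsilon$.

For a convergent series of independent symmetric vectors, Lévy's inequality [LT91, Proposition 2.3] states that $\mathbb P(\sup_J\|V_J\|>M)\le2\mathbb P(\|\sum_JV_J\|>M)$. Apply it to the seminorm $\max_{n\le n_0}f_n^{1/2}$ and let $n_0\to\infty$. For large $M$, we obtain
$$\mathbb P\Big(\sup_J|\varepsilon_{-J}-\tilde\varepsilon_{-J}|S_J>M\Big)<1.$$
By the second Borel–Cantelli lemma, $\sum_J\mathbb P(|\varepsilon_0-\tilde\varepsilon_0|S_J>M)<\infty$. Since $\mathbb P(|\tilde\varepsilon_0|\le2)\ge3/4$, this sum is at least $\frac34\mathcal N_{M+2\|a\|_2}(a,\lambda)$, a contradiction. ∎

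The next lemma, proved in Appendix A.3, supplies small pieces of filter that make $\mathcal N_M$ large and tolerate perturbation.

**Lemma 4.2.** *Suppose that Condition 1 holds and Condition 2 fails, and fix $M\geq1$. There are non-zero real sequences $b_\nu$, supported in finite intervals $I_\nu$, such that*

- *$\|b_\nu\|_2\to0$ and $\|\hat b_\nu\|_4\le2\|b_\nu\|_2$;*
- *for any filters $a_\nu$ with $\|(a_\nu-b_\nu)_{I_\nu}\|_2=o(\|b_\nu\|_2)$, we have $\mu\{\mathcal N_M(a_\nu,\cdot)>M\}\to1$.*

*Proof of Theorem 2.2(ii).* Let $\mathcal A$ be the set of real causal filters with $|\hat a|^2=2\pi f$. It is closed in $\ell^2$, and it is non-empty by Szegő's factorization theorem. For integers $M\geq1$, put
$$\mathcal A_M=\big\{a\in\mathcal A:\ \mu\{\mathcal N_M(a,\cdot)>M\}>1-2^{-M}\big\}.$$
Since $\mathcal N_M$ is lower semicontinuous in $a$, Fatou's lemma shows that $\mathcal A_M$ is open in $\mathcal A$. We prove that it is dense.

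Take $a\in\mathcal A$ and $\eta\in(0,1)$. Since $\hat a\ne0$ almost everywhere, we may define $B_\nu=(\hat b_\nu/\hat a)\mathbf 1\{|\hat b_\nu|\le\eta|\hat a|\}$. This function has real Fourier coefficients and is bounded by $\eta$. Moreover,
$$\|\hat aB_\nu-\hat b_\nu\|_2\le\|\hat b_\nu\|_4\ \mu\{|\hat b_\nu|>\eta|\hat a|\}^{1/4}=o(\|b_\nu\|_2).$$
Replacing $B_\nu$ by a Fejér mean of high order preserves these three properties. For $d_\nu$ larger than the degree of $B_\nu$, put
$$\Psi_\nu=1-\eta+e^{-id_\nu\lambda}B_\nu.$$
This is a polynomial in $e^{-i\lambda}$ with real coefficients, constant term $1-\eta$, and modulus at most one. Choose $d_\nu$ so large that $\|a_{d_\nu+I_\nu}\|_2=o(\|b_\nu\|_2)$. On $d_\nu+I_\nu$, the coefficients of $\hat a\Psi_\nu$ then differ from the translate of $b_\nu$ by $o(\|b_\nu\|_2)$ in $\ell^2$.

By Carathéodory's theorem [Gar81, Theorem I.2.1 and its proof], any finite initial segment of the Taylor series of an analytic function bounded by one in the disc is also that of a finite Blaschke product. The construction, which is Schur's recursion, preserves real coefficients. Let $\Theta_\nu$ be such a product in the variable $e^{-i\lambda}$, matching $\Psi_\nu$ up to order $d_\nu+\max I_\nu$.

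Define $a'$ by $\hat a'=\hat a\Theta_\nu$. Since $|\Theta_\nu|=1$ on the circle, $a'\in\mathcal A$. By causality, $\hat a'$ and $\hat a\Psi_\nu$ have the same coefficients on $d_\nu+I_\nu$. Lemma 4.2 therefore gives $a'\in\mathcal A_M$ for large $\nu$. Finally, $\|\Theta_\nu-1\|_2^2=2\eta$ and $|\Theta_\nu-1|\le2$. Hence $\|a'-a\|_2\to0$ as $\eta\to0$, uniformly in $\nu$. This proves density.

By Baire's theorem, some $a$ belongs to every $\mathcal A_M$. For almost every $\lambda$, we then have $\mathcal N_M(a,\lambda)>M$ for all large $M$. As $\mathcal N_M$ is non-increasing in $M$, it is infinite for every $M$. Lemma 4.1 concludes the proof. ∎

**Remark.** If $f$ is not prescribed, the filter can be taken invertible. Run the same argument, without the Blaschke step, in the ball $\|\hat a-1\|_\infty<1/2$ of the disc algebra with real coefficients. The resulting spectral density is continuous and positive.

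### 4.2 Arbitrary estimators

Fix $(T_n)$ as in Theorem 2.3. For integers $n\geq M\geq1$, put
$$p_{M,n}(X)=(\mathbb P\otimes\mu)\Big\{\max_{M\le j\le n}T_j(X;\lambda)\le M\Big\},\qquad p_M(X)=\inf_np_{M,n}(X).$$
The quantity $p_M$ is non-decreasing in $M$, and unbounded divergence means that it vanishes for every $M$. Also, $p_{M,n}$ is $1$-Lipschitz for the total variation distance between the laws of the first $n$ observations. The following lemma is proved in Appendix A.4.

**Lemma 4.3.** *Let $Z\in\mathcal F$, $\delta,\eta>0$ and $M\ge1$. There is a white noise $W\in\mathcal F$, independent of $Z$, with $|W_t|\le1$, $\mathbb EW_t^2=1/2$ and $p_M(Z+\delta W)<\eta$.*

*Proof of Theorem 2.3(i).* Let $Z^0$ be i.i.d. and uniform on $[-1,1]$. At step $j\geq1$, put $\delta_j=2^{-j}/\max(1,n_1,\dots,n_{j-1})$. By Lemma 4.3, choose a new independent noise $W^j$ and an integer $n_j$ such that
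$$Z^j=Z^{j-1}+\delta_jW^j\quad\text{satisfies}\quad p_{j,n_j}(Z^j)<2^{-j}.$$
The limit $X$ is a bounded white noise. Shifting the i.i.d. sequence behind each $W^j$ makes $X$ a causal function of an i.i.d. sequence.

Because of the uniform component $Z^0$, the first $n_j$ observations of $X$ and $Z^j$ are at total variation distance at most $n_j\sum_{i>j}\delta_i\le2^{-j}$. Thus $p_j(X)\le2^{1-j}$ for every $j$, and all the $p_M(X)$ vanish. ∎

For the second part, we write a sample of $W$ into the filter and let a single large innovation reproduce it.

*Proof of Theorem 2.3(ii).* Consider the pairs $(a,\Gamma)$, where $a$ is a non-zero real causal filter and $\Gamma$ is a centered law of finite variance. With the $\ell^2$ and quadratic Wasserstein distances, they form a Baire space. To each pair associate $X=a*\varepsilon$, where the innovations have law $\Gamma*N(0,1)$; we do not normalize their variance here.

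The vector $(X_1,\dots,X_n)$ has an independent non-degenerate Gaussian component, so its law depends continuously on the pair in total variation. Hence $p_{M,n}$ is continuous, and the sets $\{p_M<1/j\}$ are open.

To prove that they are dense, fix $M$ and a non-empty open set $O$, and put $p^*=\inf_Op_M$. Given $\eta>0$, choose $n_0$ and a pair in $O$ with $p_{M,n_0}(X)<p^*+\eta$. By continuity, we may take $a$ finitely supported and $\Gamma$ compactly supported, so that $X\in\mathcal F$.

Let $\delta>0$ be small, and let $G$ be an independent Gaussian white noise of variance $\delta^2\mathbb E\varepsilon_0^2/2$. Lemma 4.3 provides $W$ and $n_1\ge n_0$ with
$$p_{M,n_1}(X+G+\delta^2W)<\eta.\tag{4.1}$$
For large $L$, put $b_{L+j}=\delta L^{-1/2}W_j$ for $1\le j\le L$, and $b=0$ elsewhere. Let $(\kappa_t)$ be i.i.d. and independent of everything else, equal to $\pm1$ with probability $1/(2L)$ each and to $0$ otherwise. Define
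$$X'=(a+b)*(\varepsilon+\delta\sqrt L\,\kappa)=X+\Delta.$$
For each realization of $W$, this is a linear process whose filter and law $\Gamma$ have each moved by at most $\delta$. Its pair lies in $O$ if $\delta$ is small. Averaging over $W$, we get $p_{M,n_1}(X')\ge p^*$.

For large $L$, the vector $(X_1,\dots,X_{n_1})$ is independent of $(\Delta_1,\dots,\Delta_{n_1},\kappa)$. There are $L+O(1)$ indices $s$ for which $\kappa_s$ can enter $\Delta_1,\dots,\Delta_{n_1}$. Let $E_L$ be the event that exactly one of these $\kappa_s$ is non-zero, that it equals $1$, and that $n_1-2L\le s\le-L$. Then $\mathbb P(E_L)\to1/(2e)$, and on $E_L$,
$$\Delta_t=(b*\varepsilon)_t+\delta^2W_{t-L-s},\qquad1\le t\le n_1.$$

For almost every realization of $W$, the ergodic theorem and Lindeberg's theorem show that $b*\varepsilon$ converges in law to $G$ on these coordinates. Since this limit does not depend on the realization, and $W$ is stationary, the conditional law of $\Delta$ given $E_L$ converges to that of $G+\delta^2W$. After adding the independent vector $(X_1,\dots,X_{n_1})$, which has a density, the convergence holds in total variation. So (4.1) bounds the contribution of $E_L$.

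On the complement of $E_L$, we use only the first $n_0$ observations. We have $\mathbb E\Delta_t^2=O(\delta^2)$, uniformly in $L$ and $W$. By continuity of translations in $L^1(\mathbb R^{n_0})$, the contribution is at most $\mathbb P(E_L^c)\,p_{M,n_0}(X)+\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$, independently of $L$ and $W$. Letting $L\to\infty$,
$$p^*\le\eta+\Big(1-\frac1{2e}\Big)(p^*+\eta)+\omega(\delta).$$
Letting $\delta\to0$ and then $\eta\to0$ gives $p^*=0$.

Thus all the $p_M$ vanish on a residual set of pairs. Absolutely summable autocovariances force $\hat a$ to be bounded, and each set $\{\|\hat a\|_\infty\le j\}$ is closed and nowhere dense. The pair can therefore be chosen with long memory. ∎

## 5 Discussion and Stronger Definitions of Long Memory

The threshold in Theorem 2.2 concerns almost sure convergence only. By (3.4), $\mathbb Ef_n(a*\xi,\lambda)\le C\sigma^2\mathcal M(|\hat a|^2)(\lambda)$ under finite variance alone. Using this bound and Markov's inequality in place of Proposition 3.4, the approximation in Section 3 gives convergence in probability at almost every frequency. When Condition 2 fails, the processes of Theorem 2.2(ii) thus behave like Kolmogorov's example: the estimator converges in measure and diverges almost everywhere.

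Regular variation of the autocovariances, under suitable side conditions, restores the convergence of the theoretical Fourier series away from zero [Vid26, Section 5]. It does not do the same for the empirical series. In Theorem 2.2(ii), the autocovariances may be exactly those of a FARIMA$(0,d,0)$ process. The divergence comes from the phase of the filter, which they do not record.

Two questions remain open. We have not determined the exact condition for bandwidths that are not of power order. Also, Theorem 2.3(ii) assumes consistency on $\mathcal F$, which contains nonlinear processes, so it does not rule out an estimator that works only for linear ones.

## A Appendix: Technical Proofs

### A.1 Proof of Lemma 3.2

We use the Carleson–Hunt theorem [Car66, Hun68]: the maximal partial Fourier sum is bounded on $L^p(\mathbb T)$ for $1<p<\infty$. It holds with the same constant for functions with values in a finite-dimensional Hilbert space, as one sees by pairing with a standard Gaussian vector and averaging.

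Assume $\|a\|_2=1$, and put
$$g_{k,J}=Q_{k,N}(a^{(J)}),\qquad g^*_{k,J}=\max_{n\le N}Q_{k,n}(a^{(J)}),\qquad e_{k,J}=\int g_{k,J}\,d\mu=\sum_{t=1}^Na_{J+t}^2.$$
The function $A^*=\sup_I|\hat a_I|$, with $I$ ranging over finite intervals, belongs to $L^2$. Hence $\sup_{k,J}g^*_{k,J}\le C\mathcal M((A^*)^2)<\infty$ almost everywhere. Since $\Phi(Rz)\le R^2\Phi(z)$ for $R\ge1$, it suffices to prove
$$\sum_{k,J}\int\mathbb E\,\Phi\big(2^{-k}\xi^2\min(g^*_{k,J},1)\big)\,d\mu<\infty.\tag{A.1}$$

**Step 1: the tail.** Put $v(h)=2^h\,\mathbb E\Phi(2^{-h}\xi^2)$ for $h\ge1$. Then
$$\sum_hv(h)<\infty,\qquad v(h)\le C/h.\tag{A.2}$$
The first bound follows from $\sum_h2^h\Phi(2^{-h}z)\le Cz$. For the second, Condition 2 gives $\mathbb P(\xi^2>2^l)\le C2^{-l}/\max(l,1)$ for all $l\in\mathbb Z$. Therefore
$$v(h)\le C\sum_{i\in\mathbb Z}\frac{2^{-|i|/4}}{\max(h+i,1)}\le\frac Ch.$$

**Step 2: removing the maximum.** Choose vectors $w_1,\dots,w_N$ with Gram matrix $(r^{|t-u|})$. By (3.1), the polynomial $V(\lambda)=\sum_{t=1}^Na_{J+t}w_te^{-it\lambda}$ has squared norm $g_{k,J}$, and its squared maximal partial sum is $g^*_{k,J}$. The Carleson–Hunt theorem in $L^2$ gives
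$$\int g^*_{k,J}\,d\mu\le Ce_{k,J}.\tag{A.3}$$
Applying it to $V\mathbf 1\{g_{k,J}>y\}$ in $L^{3/2}$ and to $V\mathbf 1\{g_{k,J}\le y\}$ in $L^4$ gives
$$\mu\{g^*_{k,J}>y\}\le C\int\Phi(g_{k,J}/y)\,d\mu,\qquad y>0.\tag{A.4}$$

**Step 3: a monotone quantity.** The function $\psi(z)=(1+z)^{3/4}-1$ is increasing, concave, subadditive and $1$-Lipschitz on $[0,\infty)$. Strict concavity and its expansions at $0$ and $\infty$ show that $\psi(z)-\frac12\psi(2z)\ge c\Phi(z)$. For $j,k\ge1$, define
$$F_k(j)=2^{-k-j}\sum_J\int\psi(2^jg_{k,J})\,d\mu.$$
Since $\sum_Je_{k,J}=2^k$, we have $0\le F_k(j)\le1$. By (A.4),
$$2^{-k-j}\sum_J\mu\{g^*_{k,J}>2^{-j}\}\le C\big(F_k(j)-F_k(j+1)\big).\tag{A.5}$$
In particular, $F_k(j)$ is non-increasing in $j$.

We next compare consecutive values of $k$. By the semigroup property, $\tilde g_J=Q_{k,2N}(a^{(J)})$ is the convolution of $g_{k+1,J}$ with a Poisson kernel. Jensen's inequality gives
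$$\int\psi(2^jg_{k+1,J})\,d\mu\le\int\psi(2^j\tilde g_J)\,d\mu.$$
Splitting the double sum in (3.1) at $N$, we get $\tilde g_J=g_{k,J}+g_{k,J+N}+R_J$. For indices $u\le J+N<t$ of $a$, the weight $r^{t-u}$ factors as $r^{t-J-N}r^{J+N-u}$. Cauchy–Schwarz and Parseval's identity therefore give
$$\int|R_J|\,d\mu\le\sum_tr^{2|t-J-N|}a_t^2,\qquad\text{so}\qquad\sum_J\int|R_J|\,d\mu\le Cm.$$
Since $\psi$ is subadditive and Lipschitz, it follows that
$$F_{k+1}(j)\le F_k(j)+C2^{-(1-\beta)k}.$$
Add a sufficiently large multiple of $2^{-(1-\beta)k}$ to $F_k(j)$, keeping the same notation. Then $F_k(j)$ is bounded, non-negative and non-increasing in both indices, and (A.5) still holds.

**Step 4: the values $g^*_{k,J}>2^{-4k}$.** Split them according to $2^{-j}<\min(g^*_{k,J},1)\le2^{1-j}$. By (A.5), their contribution to (A.1) is at most a constant times
$$\sum_{k\geq1}\sum_{j=1}^{4k}v(k+j)\big(F_k(j)-F_k(j+1)\big).$$
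We bound the partial sums over $k+j\le h_0$, uniformly in $h_0$, by writing
$$F_k(j)-F_k(j+1)=\big[F_{k+1}(j)-F_k(j+1)\big]+\big[F_k(j)-F_{k+1}(j)\big].$$
On each line $k+j=h$, the index $k$ runs through an interval and the first bracket telescopes. Its total contribution is at most $C\sum_hv(h)$.

The second bracket is non-negative, and $v(k+j)\le C/k$. Put $\bar F_k=\frac1{4k}\sum_{j=1}^{4k}F_k(j)$. Since $F_{k+1}(j)$ is non-increasing in $j$,
$$\frac1{4k}\sum_{j=1}^{4k}\big(F_k(j)-F_{k+1}(j)\big)\le\bar F_k-\bar F_{k+1}.$$
The right side telescopes in $k$, so this contribution is finite too.

**Step 5: the values $g^*_{k,J}\le2^{-4k}$.** By (A.2), for $0<z\le1/2$,
$$\mathbb E\Phi(2^{-k}\xi^2z)\le\frac{C2^{-k}z}{\log_2(1/z)}.$$
At most $2^{4k}$ indices $J$ have $e_{k,J}>8^{-k}$. Each contributes at most $C2^{-5k}$, which gives a summable total.

For the other indices, Cauchy–Schwarz gives $g^*_{k,J}\le2^ke_{k,J}\le e_{k,J}^{2/3}$. By (A.3), their contribution is at most a constant times
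$$\sum_{t:\,a_t\ne0}a_t^2\ \sum_{k\geq1}2^{-k}\sum_{J=t-2^k}^{t-1}\frac{\mathbf 1\{e_{k,J}\le8^{-k}\}}{\log_2(1/e_{k,J})}.\tag{A.6}$$
Fix $t$ with $a_t\neq0$. Starting from $I_0=\{t\}$, obtain $I_{k+1}$ by doubling $I_k$ to the left or to the right, according to independent fair coins. Then $I_k$ is uniform among the intervals of length $2^k$ containing $t$. With $e_k=\|a_{I_k}\|_2^2$, the factor of $a_t^2$ in (A.6) is
$$\mathbb E\sum_{k\geq1}\frac{\mathbf 1\{e_k\le8^{-k}\}}{\log_2(1/e_k)}.$$
The sequence $(e_k)$ is positive and non-decreasing. Hence the non-zero terms, if any, are those with $k\le k^*$ for some finite $k^*$, and each is at most $1/(3k^*)$. So (A.6) is at most $1/3$, and (A.1) follows. ∎

### A.2 Proof of Lemma 3.3

Put $f=|\hat a|^2/(2\pi)$. By (3.3) and Parseval's identity in two variables,
$$H_k=\iint|\langle\chi_\theta,\chi_{\theta'}\rangle_k|^2f(\theta)f(\theta')\,d\theta\,d\theta'.$$
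Inserting (3.3) in the polarized form of (3.1) and summing the geometric series gives
$$|\langle\chi_\theta,\chi_{\theta'}\rangle_k|^2\le CP_k(\theta-\lambda)P_k(\theta'-\lambda)\Big(\frac1{(1+N|\theta-\theta'|)^2}+\frac{m^2}{N^2}\Big).$$
The second term contributes at most $C(m/N)^2(\mathcal Mf(\lambda))^2$, which is summable in $k$ almost everywhere. By symmetry and $2xy\le x^2+y^2$, the first contributes at most a constant times
$$H_k'(\lambda)=\int P_k(\theta-\lambda)^2f(\theta)\int\frac{f(\theta')\,d\theta'}{(1+N|\theta-\theta'|)^2}\,d\theta.$$

We now use the device of the Marcinkiewicz integral [Zyg02, Chapter IV, §2]. For large $R$, let $E=\{\mathcal Mf\le R\}$ and $\delta(\theta)=\operatorname{dist}(\theta,E)$. The integral of $f$ over an arc of radius $\rho$ around $\theta$ is at most $2R(\rho+\delta(\theta))$. The inner integral above is therefore at most $CR(\delta(\theta)+1/N)$. Also,
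$$\int_EP_k(\theta-\lambda)^2\,d\lambda\le\frac{Cm}{(1+m\delta(\theta))^3}.$$
Consequently,
$$\int_E\sum_kH_k'\,d\lambda\le CR\int f(\theta)\sum_k\Big(\frac{2^{\beta k}\delta(\theta)}{(1+2^{\beta k}\delta(\theta))^3}+2^{-(1-\beta)k}\Big)d\theta\le CR\int f\,d\theta.$$
Letting $R\to\infty$ finishes the proof. ∎

### A.3 Proof of Lemma 4.2

Put $p_x=\mathbb P(|\varepsilon_0|>x)$, and let $x\to\infty$ along a sequence on which $p_x\,x^2\log x\to\infty$. We omit the index $\nu$. Set
$$\ell=\lfloor\tfrac12\log_2x\rfloor,\qquad\ell'=\lfloor(1-\beta)\ell\rfloor,\qquad L=2^{\ell+\ell'}\le x.$$
Since $\beta(2-\beta)<1$, we have $2^{-\ell}=o(L^{-\beta})$.

**Step 1: a Cantor set in time.** Let
$$\mathcal D=\{0\le j<\ell':\lfloor\beta(j+1)\rfloor>\lfloor\beta j\rfloor\},\qquad D=|\mathcal D|=\lfloor\beta\ell'\rfloor\asymp\log x.$$
Let $u$ be the indicator of the integers in $[0,L)$ whose binary digits of weight $2^{\ell+j}$, $j\in\mathcal D$, all equal $1$.

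Fix $j\in\mathcal D$ and a dyadic interval $B$ of length $2^{\ell+j}$ that meets the support of $u$. Then $\|u_B\|_2^2=2^{\ell+j-\lfloor\beta j\rfloor}$. Moreover, $B$ is the right half of its dyadic parent, and $u$ vanishes on the left half. Call an interval $[J+1,J+n]$ a *test interval of level $j$* if, for some such $B$, it starts in this left half and ends at $\max B$. Test intervals have three properties.

- There are $2^{\lfloor\beta j\rfloor}\|u\|_2^2$ of level $j$, each of length $n\in(2^{\ell+j},2^{\ell+j+1}]$.
- Each integer belongs to at most $2^{\ell+j}$ of level $j$.
- All have distinct starting points, since the level is the largest $j\in\mathcal D$ for which the corresponding digit of $J+1$ is $0$.

The support of $u_B$ is a union of dyadic intervals of length $2^\ell$. So $\hat u_B(\theta)$ is the product of $\sum_{0\le t<2^\ell}e^{-it\theta}$ and a trigonometric polynomial in $2^\ell\theta$, whence
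$$\int_{|\theta|\le\pi2^{-\ell}}|\hat u_B|^2\,d\mu\ge\frac4{\pi^2}\|u_B\|_2^2.$$
Condition 1 and $2^{-\ell}=o(L^{-\beta})$ now give, for every test interval of level $j$,
$$f_n(u^{(J)},\lambda)\ge c\,n^{\beta-1}\|u_B\|_2^2\ge c_12^{\beta\ell}\qquad\text{if }|\lambda|\le c_22^{-\beta(\ell+j)}.\tag{A.7}$$

**Step 2: covering all frequencies.** For an integer $R\ge L$ and $0\le l<R$, put $z_l=(e^{2\pi ilt/R}u_t)_{0\le t<L}$. Let $\tau=4Mx^{-1}(c_12^{\beta\ell})^{-1/2}$. Define $b$ on $I=[0,2RL)$ by concatenating the $2R$ words $\tau\operatorname{Re}z_l$ and $\tau\operatorname{Im}z_l$, each multiplied by a sign. Each word carries its own test intervals, and $\|b\|_2^2=\tau^2R\|u\|_2^2$.

Since $|\hat u|^2$ has degree less than $R$, the squared moduli of the Fourier transforms of these words sum to $\|b\|_2^2$ at every frequency. For independent uniform signs, we thus have $\mathbb E\|\hat b\|_4^4\le3\|b\|_2^4$. Fix signs for which $\|\hat b\|_4\le2\|b\|_2$.

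For every $\lambda$ and $j\in\mathcal D$, at least $cR2^{-\beta(\ell+j)}$ indices $l$ satisfy $|\lambda-2\pi l/R|\le c_22^{-\beta(\ell+j)}$. For each such $l$ and each test interval of level $j$, (A.7) and the seminorm inequality show that one of the two corresponding test intervals of $b$ satisfies
$$f_n(b^{(J)},\lambda)^{1/2}\ge2M/x.\tag{A.8}$$
Summing over the levels, the number of test intervals satisfying (A.8) is at least $cDR2^{-\beta\ell}\|u\|_2^2$. We write this bound as
$$\Lambda=c_3D(x/M)^2\|b\|_2^2,$$
where $c_3$ depends only on Condition 1. Choose the least $R\ge L$ for which $\Lambda p_x\ge4M$. Then
$$\|b\|_2^2\le\frac{4M^3}{c_3Dx^2p_x}+\tau^2L^2\longrightarrow0.$$

**Step 3: stability.** Let $y=(a-b)_I$ satisfy $\|y\|_2=o(\|b\|_2)$. By the first two properties of test intervals,
$$\sum_{\text{test intervals}}\int f_n(y^{(J)},\lambda)\,d\mu(\lambda)\le D\|y\|_2^2.$$
The number of test intervals with $f_n(y^{(J)},\lambda)^{1/2}\ge M/x$ therefore has $\mu$-mean $o(\Lambda)$. By Markov's inequality and (A.8), outside a set of frequencies of measure $o(1)$, at least $\Lambda/2$ distinct indices $J$ satisfy $S(a^{(J)},\lambda)>M/x$. At these frequencies, $\mathcal N_M(a,\lambda)\ge\Lambda p_x/2>M$. ∎

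### A.4 Proof of Lemma 4.3

Call a random complex sequence or word *circular* if its entries have modulus one and its law is invariant under multiplication by any constant of modulus one. If a stationary circular sequence $U$ has spectral density $g$, then $\operatorname{Re}U$ is centered, with spectral density $(g(\lambda)+g(-\lambda))/4$.

**Step 1: pasting words.** Let $w$ be a circular word of length $L$. Mark the integers independently with small probability $p$. For consecutive marks $s<s'$ with $s'-s\le p^{-2}$, lay down from $s$ as many adjacent slots of length $L$ as fit in $[s,s')$. Fill the slots with independent copies of $w$, and the remaining sites with independent uniform phases.

The result is a circular block factor. The probability $\rho$ that a site lies in a slot tends to $1$ as $p\to0$. Given the marks, distinct words are independent and centered, so the spectral density is
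$$\frac1{2\pi}\Big(1-\rho+\frac\rho L\,\mathbb E|\hat w(\lambda)|^2\Big).\tag{A.9}$$

**Step 2: improving a white noise.** Let $\mathcal U$ be the class of uncorrelated sequences whose law is a finite mixture of laws of circular block factors. It contains the sequence of i.i.d. uniform phases. Taking all these sequences independent of $Z$, put
$$p^*=\inf_{U\in\mathcal U}p_M(Z+\delta\operatorname{Re}U).$$
Fix an integer $q>4\pi^3M/\delta^2$. Given $\eta'\in(0,1/2)$, choose $U\in\mathcal U$ and $n_0$ with $p_{M,n_0}(Z+\delta\operatorname{Re}U)<p^*+\eta'$.

Let $u=(U_1,\dots,U_N)$ with $N$ large, and $\omega=e^{2\pi i/q}$. For $0\le l<q$, let $U^l$ be obtained by pasting the word
$$w^l=(u,\ \omega^lu,\ \dots,\ \omega^{(q-1)l}u).$$
Use the same $p$ for all $l$, and choose $N$ and $p$ so that $\rho(1-n_0/N)>1-\eta'$. Since $U$ is uncorrelated,
$$\frac{\mathbb E|\hat w^l(\lambda)|^2}{qN}=\frac1q\Big|\sum_{j=0}^{q-1}e^{ij(2\pi l/q-N\lambda)}\Big|^2.\tag{A.10}$$
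The average of (A.10) over $l$ equals $1$. By (A.9), the uniform mixture $U'$ of the $U^l$ thus belongs to $\mathcal U$.

On the other hand, (A.10) is at least $4q/\pi^2$ on the set $E_l=\{\lambda:|N\lambda-2\pi l/q|\le\pi/q\}$. The process $Z+\delta\operatorname{Re}U^l$ belongs to $\mathcal F$, and on $E_l$ its spectral density is at least $\delta^2q/(4\pi^3)>M$. By consistency, $\sup_{n\ge M}T_n>M$ for this process, almost surely and almost everywhere on $E_l$.

With probability greater than $1-\eta'$, the interval $[1,n_0]$ lies inside a single piece $\omega^{jl}u$. Given this event, stationarity and circularity show that $(U^l_1,\dots,U^l_{n_0})$ has the law of $(U_1,\dots,U_{n_0})$. So at each $\lambda$, replacing $U$ by $U^l$ increases the probability of $\{\max_{M\le n\le n_0}T_n\le M\}$ by at most $\eta'$.

Every $\lambda$ belongs to at least one $E_l$. Averaging over $l$ and integrating over $\lambda$, we get
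$$p^*\le p_M(Z+\delta\operatorname{Re}U')\le\Big(1-\frac1q\Big)(p^*+2\eta').$$
Letting $\eta'\to0$ gives $p^*=0$.

**Step 3: conclusion.** Choose $U\in\mathcal U$ and $n_0$ with $p_{M,n_0}(Z+\delta\operatorname{Re}U)<\eta/2$. Paste the word $(U_1,\dots,U_N)$, with $N$ and $p$ such that $\rho(1-n_0/N)>1-\eta/2$. By (A.9), the result is a single uncorrelated circular block factor. As in Step 2, its first $n_0$ coordinates are within $\eta/2$ of those of $U$ in total variation. Its real part is the required noise $W$. ∎
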